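# Weight Precision Bounds for Linear Classifiers under Arbitrary Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned models are deployed with short numerical formats, so it is important to know how many bits per weight preserve their decisions. For a linear classifier on $n$ uniformly random bits, integer weights of size $\sqrt n$ times a function of the error $\varepsilon$ are known to suffice. The existing arguments break down when some features are rare, as in sparse data. We settle the problem for all product distributions, up to factors polylogarithmic in $1/\varepsilon$. For binary features, $\frac12\log n+\tilde\Theta(\varepsilon^{-1/2})$ bits per weight are necessary and sufficient. For features with any fixed number $q\ge3$ of levels, the answer becomes $\frac12\log n+\tilde\Theta(\varepsilon^{-1})$. We also determine the dependence on the frequency of the rarest feature value. In block floating point formats the block size takes the place of $n$, but the power of $1/\varepsilon$ remains, even when each weight has its own exponent.

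## I. Introduction

Inference hardware increasingly stores weights as short integers that share a scale factor [1], [2]. Such formats are usually judged by the error they cause in an inner product. A classifier, however, reports only the sign of that product. If many inputs lie very close to the decision boundary, a tiny rounding error changes many decisions. On the other hand, quite different weights may produce almost the same decisions. The relevant question is therefore how many bits are needed by the *best* low-precision classifier that agrees with a given one on a $1-\varepsilon$ fraction of the inputs.

Exact agreement on $\{0,1\}^n$ takes $\Theta(n\log n)$ bits per weight [3], [4]. Servedio [5] showed that under the uniform distribution, integer weights of size $\sqrt n\,2^{\tilde O(1/\varepsilon^2)}$ achieve error $\varepsilon$. Diakonikolas and Servedio [6] obtained $\mathrm{poly}(n)\,2^{\tilde O(\varepsilon^{-2/3})}$, and De, Diakonikolas, Feldman and Servedio [7] obtained $\sqrt n\,(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. Polynomial threshold functions, again under the uniform distribution, are treated in [8].

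Much less is known for other distributions. Weights polynomial in $n$ are obtained in [6] for product distributions whose biases stay away from $0$ and $1$. The structure theory of halfspaces in [9] similarly assumes hypercontractive coordinates. These assumptions exclude features that occur with probability $1/n$. For general product distributions we know of no earlier bound polynomial in $n$, even for fixed $\varepsilon$.

We make three contributions. We prove that over independent features, every linear classifier is close to one with a margin that depends neither on the dimension nor on the feature frequencies. We convert this margin into a precision bound for every block size. Finally, we prove lower bounds with the same powers of $1/\varepsilon$. They show that the quasi-polynomial weights of the uniform case are impossible in general, and that two-level and three-level features have different exponents.

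Sections II and III describe the formats and the problem. Section IV states the margin bounds and Section V the precision bounds. Section VI concludes, and the Appendix contains all proofs.

## II. Weight Formats

We write $\log$ for the binary logarithm. The letters $c,C$ denote positive absolute constants, and $C_q$ depends only on $q$. We use the block floating point format in the form analyzed in [2].

**Definition 1 (BFP Format).** Split the coordinates into consecutive blocks of size $b$, the last of which may be shorter. A vector has *precision* $p$ if its entries in each block $J$ are $2^{E_J}M_i$, where $E_J$ and $M_i$ are integers and
$$|M_i|\le\alpha=2^{p-1}-1 .$$

The case $b=1$ is floating point with an unlimited exponent range. Classifiers are invariant under positive scaling, so $b=n$ is the integer-weight model of [5]–[7].

## III. Statistical Model

Let $x_1,\dots,x_n$ be independent features with finite alphabets. Let $\eta\ge0$ be a lower bound on all the nonzero probabilities $\mathbb P[x_i=\xi]$. Taking $\eta=0$ and $1/\eta=\infty$ imposes no restriction.

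An *additive classifier* is $f=\operatorname{sign}S$, with $\operatorname{sign}0=-1$ and score
$$S(x)=\sum_i w_i(x_i)-\theta .$$
It is *linear* if the alphabets are $\{0,\dots,q-1\}$ and $w_i(\xi)=w_i\xi$. For binary features the two notions coincide. Throughout, $0<\varepsilon\le1/4$.

**Definition 2 (Required Precision).** Let $p^*=p^*(n,b,q,\eta,\varepsilon)$ be the least $p$ with the following property. Take any product distribution as above on $\{0,\dots,q-1\}^n$, with the features listed by nonincreasing variance. Then every linear classifier agrees, with probability at least $1-\varepsilon$, with a linear classifier whose weights have block size $b$ and precision $p$.

The threshold is not quantized. The order of the features is irrelevant for $b=1$ and $b=n$. Our answer is expressed through
$$
\Lambda=\begin{cases}\min\{\eta^{-1},\varepsilon^{-1/2}\},&q=2,\\ \min\{\eta^{-1},\varepsilon^{-1}\},&q\ge3.\end{cases}\tag{1}
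$$

## IV. Margin Bounds

The original weights may have an arbitrarily small margin on most inputs. We first replace them with weights that tolerate rounding.

### A. Additive Classifiers

**Proposition 1 (Additive Margin Bound).** *For every additive classifier $f$ over independent features, there is a score $\tilde S(x)=\sum_i v_i(x_i)-\tilde\theta$ with*
$$\max_{i,\xi}|v_i(\xi)|\le2^B,\qquad \operatorname{var}[\tilde S]\le4^B,\qquad \mathbb P[f\tilde S\ge1]\ge1-\varepsilon,$$
*where $B\le C\min\{\eta^{-1},\varepsilon^{-1/2}\}\log^{12}(1/\varepsilon)$.*

*Proof.* See Appendix D. ∎

### B. Linear Classifiers

**Proposition 2 (Linear Margin Bound).** *For every linear classifier $f$ over independent features in $\{0,\dots,q-1\}$, there is a linear score $\tilde S(x)=\sum_i v_ix_i-\tilde\theta$ with*
$$\max_i|v_i|\le2^B,\qquad \operatorname{var}[\tilde S]\le4^B,\qquad \mathbb P[f\tilde S\ge1]\ge1-\varepsilon,$$
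*where $B\le C_q\min\{\eta^{-1},\varepsilon^{-1}\}\log^{7}(1/\varepsilon)$.*

*Proof.* See Appendix D. ∎

Let us explain where the two exponents come from. Apart from rare exceptions and small remainders, the weights are short integer combinations of $O(\log(1/\varepsilon))$ shared scales. We distribute the features into a few buckets so that the exceptions fall into different buckets. Rounding each bucket sum to one of $r$ quantiles then changes the decision with probability about $1/r$. Re-solving a linear program for the scales and quantiles costs about $r$ bits. This gives the exponent $1$.

For additive classifiers, two bucket sums can be left essentially unrounded at almost no cost, because the resulting constraints reduce to a totally unimodular system. The rounding then fails only when three terms are critical at the same time. A table of $O(r)$ numbers, used together with its sums, reduces the probability of this event to about $1/r^2$ (Lemma 3). This gives the exponent $1/2$.

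## V. Precision Bounds

### A. Sufficient Precision

**Proposition 3 (Upper Bound).** *For all $1\le b\le n$,*
$$p^*\le\tfrac12\log b+C_q\Lambda\log^{12}(1/\varepsilon).$$

*Proof.* See Appendix E. ∎

### B. Necessary Precision

**Proposition 4 (Lower Bound).** *If $n\ge\Lambda\ge C$, then $p^*\ge c\Lambda$ for every block size. For $b=n$,*
$$p^*\ge\tfrac12\log n+c\Lambda .$$

*Proof.* See Appendix F. ∎

Thus, in the worst case over product distributions and for $n\ge\Lambda$, the largest integer weight of an optimal approximator is
$$\sqrt n\;2^{\tilde\Theta(\varepsilon^{-1/2})}\quad(q=2),\qquad\qquad \sqrt n\;2^{\tilde\Theta(\varepsilon^{-1})}\quad(\text{fixed }q\ge3).$$

Smaller blocks remove the dependence on the dimension, but they do not remove the cost of rare features. Storing one weight per feature *value* does help when $q\ge3$: Proposition 1 then applies, and the exponent drops from $1$ to $1/2$.

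The lower bound also constrains training. The Perceptron, started at zero with unit steps, has integer weights bounded by $q$ times its number of updates. On some product distributions it therefore needs $\sqrt n\,2^{\Omega(\Lambda)}$ updates to reach error $\varepsilon$.

### C. Dependent Features

Independence cannot be weakened to the Markov property.

**Proposition 5 (Markov Inputs).** *There are a three-state Markov chain $x_1,\dots,x_n$ and a linear classifier for which every linear approximator with integer weights and error at most $1/100$ has a weight of size $2^{\Omega(n)}$.*

*Proof.* See Appendix F. ∎

## VI. Conclusions

Over independent features, the dimension contributes only $\frac12\log n$ bits to the precision of a linear classifier, however rare the features are. The remaining cost is the quantity $\Lambda$ in (1), up to powers of $\log(1/\varepsilon)$. We have not optimized these powers or the dependence on $q$, and their exact form remains open.

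## VII. Appendix

Put $k=\lceil\log(1/\varepsilon)\rceil\ge2$. All random variables in the lemmas have finite support.

### A. Shared Scales

The first lemma is a version of Arak's inverse theorem for concentration functions [10]. We prove it by the standard method of dissociated sets and Riesz products [11]. We also use Esseen's inequality [12]: if $Z_i$ are independent and $Z_i'$ are independent copies, then
$$\sup_\theta\mathbb P\Big[\Big|\sum_iZ_i-\theta\Big|\le1\Big]\le C\Big(\sum_i\mathbb E\min\{(Z_i-Z_i')^2,1\}\Big)^{-1/2}.\tag{2}$$

**Lemma 1.** *Let $Z_i$ be independent with $\mathbb P[|\sum_iZ_i-\theta|\le1]\ge\varepsilon$. There are $u\in\mathbb R^d$ with $d\le3k$ and points $m_i\in\operatorname{supp}Z_i$ such that, for $P=\{\langle a,u\rangle:a\in\{0,\pm1\}^d\}$,*
$$\sum_i\mathbb P[\operatorname{dist}(Z_i-m_i,P)\ge1]\le Ck,\qquad \sum_i\mathbb E\min\{(Z_i-m_i)^2,1\}\le\frac{Ck}{\varepsilon^2}.$$

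*Proof.* Let $\nu$ be the sum of the laws of $Z_i-Z_i'$. The probability density $\kappa(s)=(1-\cos s)/(\pi s^2)$ has Fourier transform $(1-|y|)_+$. The translates of this transform by $-1,0,1$ sum to one on $[-1,1]$. The characteristic function of $Z_i$ satisfies $|\varphi_i|\le\exp(-(1-|\varphi_i|^2)/2)$. Hence
$$\frac\varepsilon3\le\int\prod_i|\varphi_i(s)|\,\kappa(s)\,ds\le\int\exp\Big(-\frac12\int(1-\cos sy)\,d\nu(y)\Big)\kappa(s)\,ds.\tag{3}$$

Call a set *dissociated* if every nontrivial combination of its elements with coefficients $0,\pm1$ has absolute value at least $1$. For a dissociated set $D$ of $3k$ points,
$$\int\prod_{y\in D}e^{\cos sy-1}\kappa(s)\,ds\le\int\prod_{y\in D}\frac{\cosh1+\sinh1\cos sy}{e}\,\kappa(s)\,ds=\Big(\frac{\cosh1}{e}\Big)^{3k}<5^{-k}<\frac\varepsilon3.\tag{4}$$
The equality holds because every nonconstant term of the expanded product has frequencies of size at least $1$, and so integrates to zero.

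Start with the measure $\nu$. While its support contains a dissociated set $D_j$ of $3k$ points, subtract $c_j$ times the counting measure of $D_j$, where $c_j$ is the least current mass on $D_j$. The support shrinks at each step, so this process stops.

Suppose $c_*=\sum_jc_j\ge2$. Then
$$\frac12\int(1-\cos sy)\,d\nu(y)\ge\sum_j\frac{c_j}{c_*}\sum_{y\in D_j}(1-\cos sy).$$
By convexity of the exponential, (4) contradicts (3). So the total mass removed is less than $6k$.

Let $u$ list a maximal dissociated subset of the remaining support. It has fewer than $3k$ elements. By maximality, each remaining point is at distance less than $1$ from $P$. Together with (2), this gives
$$\sum_i\mathbb E\Big[\mathbf 1\{\operatorname{dist}(Z_i-Z_i',P)\ge1\}+\varepsilon^2\min\{(Z_i-Z_i')^2,1\}\Big]\le6k+C .$$
Choose $m_i$ to be a value of $Z_i'$ that minimizes the conditional expectation of the $i$-th term. ∎

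### B. One-sided Rounding

For a finite set $Q$, let $\lfloor y\rfloor_Q$ be its largest element not exceeding $y$. The next lemma is the familiar quantile discretization; compare [9].

**Lemma 2.** *For every random variable $Y$ and integer $r\ge1$, there is a set $Q$ of at most $r$ reals, containing $\min\operatorname{supp}Y$, such that*
$$\mathbb P[\lfloor Y\rfloor_Q<T\le Y]\le1/r\quad\text{for all }T .$$
*We call $Q$ an $r$-table of $Y$. If $Y_1,\dots,Y_t$ are independent with $r$-tables $Q_g$, then*
$$\mathbb P\Big[\sum_g\lfloor Y_g\rfloor_{Q_g}<T\le\sum_gY_g\Big]\le t/r .$$

*Proof.* Take the least support point and the $j/r$-quantiles for $1\le j<r$. Every interval missing $Q$ has probability at most $1/r$. The first event places $Y$ in the maximal interval that starts at $T$ and misses $Q$. For the second claim, round the terms one at a time, conditioning on the others. ∎

**Lemma 3 (Three Critical Terms).** *Let $U,V,W,X$ be independent and $r\ge3$. Let $\lfloor U\rfloor$ and $\lfloor V\rfloor$ denote rounding to $r$-tables of $U$ and $V$. There are sets $\mathcal U,\mathcal V,\mathcal W$ of at most $r$ reals each such that, with probability at most $14\ln r/r^2$, both of the following hold:*
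$$U+V+W+X\ge0,\qquad\lfloor U\rfloor+V+W+X<0,\qquad U+\lfloor V\rfloor+W+X<0,\tag{5}$$
$$(\mathcal U+\mathcal V+\mathcal W)\cap[-X,\;U+V+W]=\emptyset.\tag{6}$$

*Proof.* Form the three sets from $r$ fresh independent samples each of $U$, $V$ and $W$. It suffices to bound the average probability.

Fix $X=x$. Let $E_y$ be the set of values of $(U,V,W)$ that satisfy (5) and have sum at most $y$. Let $\mu(y)$ be its probability. By Lemma 2, the conditional probability of $E_y$ given any single coordinate is at most $1/r$, since at least one of $U,V$ remains free.

Let $F$ be the fraction of the $r^3$ sample triples that lie in $E_y$, so that $\mathbb EF=\mu(y)$. Group pairs of triples by the set $J\subseteq\{1,2,3\}$ of positions in which their sample indices agree. Pairs with $J=\emptyset$ are independent. Therefore
$$\operatorname{var}[F]\le\sum_{J\ne\emptyset}r^{-|J|}\,\mathbb E\big[\mathbb P[E_y\mid\text{coordinates in }J]^2\big]\le\frac{7\mu(y)}{r^2}.$$
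Here we bounded one factor of the square by $1/r$ when $|J|=1$, and by $1$ otherwise. By Chebyshev's inequality, the sumset misses $[-x,y]$ with probability at most $\psi(\mu(y))$, where $\psi(\mu)=\min\{1,7/(r^2\mu)\}$.

The event that (5) holds and $U+V+W=y$ has probability $\mu(y)-\mu(y^-)$. Since $\psi$ is nonincreasing, the average probability of (5) and (6) is at most
$$\sum_y\big(\mu(y)-\mu(y^-)\big)\psi(\mu(y))\le\int_0^1\psi(\mu)\,d\mu=\frac7{r^2}\Big(1+\ln\frac{r^2}7\Big)\le\frac{14\ln r}{r^2}.$$
Now average over $x$. ∎

**Lemma 4 (Rounding All but Two Terms).** *Let $X_1,\dots,X_t$ be independent, let $t,r\ge3$, and let $T\in\mathbb R$. There are a set $\Gamma$ of at most $t^3r$ reals and sets $R_g\subseteq\Gamma+\Gamma+\Gamma$ containing $\min\operatorname{supp}X_g$ with the following property. Outside an event of probability at most $3t^3\ln r/r^2$, the inequality $\sum_gX_g\ge T$ implies*
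$$X_i+X_j+\sum_{g\ne i,j}\lfloor X_g\rfloor_{R_g}\ge T\quad\text{for some }i<j.\tag{7}$$

*Proof.* Let $Q_g$ be an $r$-table of $X_g$. Put $R_1=Q_1$ and $R_2=Q_2$. Suppose $R_1,\dots,R_{l-1}$ are fixed. For each $i<j<l$, apply Lemma 3 to
$$U=X_i,\quad V=X_j,\quad X=X_l,\quad W=\sum_{g<l,\;g\ne i,j}\lfloor X_g\rfloor_{R_g}+\sum_{g>l}X_g-T .$$
Let $R_l$ be the union of $Q_l$ and all the resulting sets $-(\mathcal U+\mathcal V+\mathcal W)$. Let $\Gamma$ consist of $0$, all the $Q_g$, and all the sets $-\mathcal U,-\mathcal V,-\mathcal W$. Then $|\Gamma|\le1+tr+3r\binom t3\le t^3r$. We exclude the $\binom t3$ events from Lemma 3, whose total probability is at most $3t^3\ln r/r^2$.

Suppose $\sum_gX_g\ge T$. We process $l=3,\dots,t$ in turn. Before step $l$, all terms preceding $X_l$ have been rounded except two, $X_i$ and $X_j$, and the total is still at least $T$.

If rounding $X_i$ or $X_j$ keeps the total at least $T$, we round that term. Otherwise (5) holds, because $R_i\supseteq Q_i$ and $R_j\supseteq Q_j$. So (6) fails, and some $\rho\in R_l$ satisfies $\rho\le X_l$ and $U+V+W+\rho\ge0$. We may therefore round $X_l$. After the last step we have (7). ∎

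### C. Small Solutions of Linear Systems

The variable-doubling device in the next proof is from [13].

**Lemma 5.** *Consider a finite feasible system of inequalities $\langle a,\gamma\rangle+\langle a',y\rangle\ge\beta$ in $\gamma\in\mathbb R^G$ and $y\in\mathbb R^M$. Suppose $a,a'$ are integer vectors with $\|a\|_\infty\le K$ and $\|a'\|_1\le2$, and that $|\beta|\le K$, where $G,K\ge1$. Then some solution has all entries at most $((G+2M)K)^{G+1}$ in absolute value.*

*Proof.* Introduce unknowns $y_j^+$ and $y_j^-$. Replace an inequality whose $y$-part is $\sigma y_j+\tau y_l$, with signs $\sigma,\tau$, by two copies with $y$-parts $y_j^{\sigma}-y_l^{-\tau}$ and $y_l^{\tau}-y_j^{-\sigma}$. For a single term $\sigma y_j$, use $y_j^\sigma$ and $-y_j^{-\sigma}$.

The new system is feasible, by taking $y^\pm=\pm y$. Conversely, averaging the two copies shows that any solution of it gives a solution $y=(y^+-y^-)/2$ of the old system. Each row of the new $y$-block has at most one $+1$ and one $-1$, so this block is totally unimodular [14].

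A minimal face of a nonempty polyhedron is the solution set of a subsystem of equalities [14]. Hence there is a solution obtained by solving a nonsingular square subsystem and setting the other unknowns to zero. In Cramer's rule, the denominator is a nonzero integer. Each numerator has order at most $G+2M$ and at most $G+1$ columns outside the totally unimodular block. Expanding along those columns gives the bound. ∎

### D. Proof of Propositions 1 and 2

We treat both cases together. In the linear case, constants may depend on $q$. We obtain failure probability $9\varepsilon$, which suffices after rescaling $\varepsilon$.

*Step 1: parametrizing the score.* Raise $\theta$ slightly so that $S$ never vanishes and $f$ is unchanged. Then rescale $S$ so that
$$\mathbb P[|S|<1]<\varepsilon\le\mathbb P[|S|\le1].$$
Apply Lemma 1 to $Z_i=w_i(x_i)$. Write $m_i=w_i(\xi_i^*)$ and $\bar w_i(\xi)=w_i(\xi)-m_i$. We decompose
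$$\bar w_i(\xi)=\langle a_i(\xi),u\rangle+z_i(\xi)+h_i(\xi)\,e_{i,\xi},\tag{8}$$
with $a_i(\xi)$ and $h_i(\xi)$ integral. Terms that are not specified below are zero.

In the additive case:

- If $|\bar w_i(\xi)|<1$, take $z_i(\xi)=\bar w_i(\xi)$.
- Otherwise, if $\operatorname{dist}(\bar w_i(\xi),P)<1$, take $a_i(\xi)\in\{0,\pm1\}^d$ and $|z_i(\xi)|<1$.
- Otherwise take $h_i(\xi)=1$ and $e_{i,\xi}=\bar w_i(\xi)$.

In the linear case, keep $P$ but replace $u$ by $u/q!$. We decompose the slope $w_i$ and multiply the result by $\xi-\xi_i^*$:

- If $|w_i|<1$, assign all of $w_i$ to the $z$-term.
- Otherwise, if $\operatorname{dist}(jw_i,P)<1$ for some integer $0<|j|<q$, write $w_i=\langle a,u\rangle+z$ with $a$ integral, $\|a\|_\infty\le q!$ and $|z|<1$.
- Otherwise take $h_i(\xi)=\xi-\xi_i^*$, with a single parameter $e_{i,\xi}=e_i=w_i$ for all $\xi$.

In both cases the entries of $a_i,h_i,z_i$ are $O(1)$, and $z_i(\xi)^2\le C\min\{\bar w_i(\xi)^2,1\}$. Both $a_i(\xi)$ and $h_i(\xi)$ vanish when $|\bar w_i(\xi)|<1$. Moreover, $h_i(\xi)\ne0$ implies $\operatorname{dist}(\bar w_i(\xi),P)\ge1$. Define
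$$N(x)=\#\{i:|\bar w_i(x_i)|\ge1\},\qquad I(x)=\{i:h_i(x_i)\ne0\}.$$
Lemma 1 gives
$$\mathbb E|I|\le Ck,\qquad\mathbb EN\le Ck/\varepsilon^2,\qquad\sum_i\operatorname{var}[z_i(x_i)]\le Ck/\varepsilon^2.\tag{9}$$

Center each $z_i(x_i)$ and absorb all constants into $\theta$. Then $S(x)$ is the sum of the right-hand sides of (8), minus $\theta$. From now on $a_i,h_i,z_i$ are frozen, and we look for new values of $(u,e,\theta)$. Any such values define an additive score, which is linear in the linear case.

*Step 2: buckets.* By independence, $\mathbb E2^{|I|}\le e^{Ck}$. So $\mathbb P[|I|>s]\le\varepsilon$ for some integer $2\le s=O(k)$.

As in color coding [15], assign the features at random to $t=s^2$ buckets. A fixed set of at most $s$ features lands in distinct buckets with probability at least $1/2$. By averaging, there are $k$ fixed partitions such that, with probability at least $1-2\varepsilon$, one of them separates the elements of $I(x)$.

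Take $K=Ck/\varepsilon^3$ with $C$ large. By (9) and the inequalities of Markov and Chebyshev, the following holds with probability at least $1-2\varepsilon$: $N(x)\le K$, and the sum of $z_i(x_i)$ over each bucket of each partition is at most $K$ in absolute value.

*Step 3: tables.* Fix one of the partitions and a sign $\sigma$. Let $Y_g(x)$ be the sum of the right-hand sides of (8) over bucket $g$. These variables are independent, and $\sigma S\ge1$ means $\sum_g\sigma Y_g\ge T$, where $T=\sigma\theta+1$.

Round $\sigma Y_g$ down to a $\lceil tk/\varepsilon\rceil$-table, which we call a *fine table*. Denote the result by $X_g$. By Lemma 2, $\sigma S\ge1$ implies $\sum_gX_g\ge T$ outside an event of probability at most $\varepsilon/k$.

In the additive case, also apply Lemma 4 to $X_1,\dots,X_t$ with $r=\lceil Ck^4\varepsilon^{-1/2}\rceil$. Since $t=O(k^2)$, its exceptional probability is at most $\varepsilon/k$ for large $C$.

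Do this for all $2k$ pairs of a partition and a sign. The fine tables have $O(k^6/\varepsilon)$ entries in total, and the sets $\Gamma$ have $O(k^{11}\varepsilon^{-1/2})$ entries in total.

Call an input *good* if it has positive probability, satisfies $|S(x)|\ge1$, and avoids all the exceptional events of Steps 2 and 3. Good inputs have total probability at least $1-9\varepsilon$.

*Step 4: the linear system.* Treat $u$, $e$, $\theta$, each entry of each fine table, and each element of each $\Gamma$ as a separate unknown. For every good $x$, take $\sigma=f(x)$ and a partition that separates $I(x)$. Let $y_g$ be the unknown attached to the table entry $X_g(x)$. Impose
$$\sigma Y_g(x;u,e)\ge y_g\qquad(1\le g\le t).\tag{10}$$
In the linear case, add
$$\sum_gy_g\ge\sigma\theta+1.\tag{11}$$
In the additive case, take the pair $i,j$ from (7). Express each $\lfloor X_g(x)\rfloor_{R_g}$ as a sum of three elements of $\Gamma$, and let $\rho_g$ be the sum of the corresponding unknowns. Add
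$$y_g\ge\rho_g\quad(g\ne i,j),\qquad y_i+y_j+\sum_{g\ne i,j}\rho_g\ge\sigma\theta+1.\tag{12}$$

The original values satisfy all these inequalities. Summing them shows that any solution defines a score $\tilde S$ with $f(x)\tilde S(x)\ge1$ on every good input.

*Step 5: a small solution.* The unknowns $e$ occur only in (10). Each inequality contains at most one of them, because the partition separates $I(x)$. We eliminate each such unknown by pairing its lower bounds with its upper bounds and clearing denominators. The resulting system is feasible and has integer coefficients. Its coefficients and constant terms are $O(K+t)$.

In the linear case, apply Lemma 5 with $M=0$ and $G=O(k^6/\varepsilon)$. This gives a solution bounded by $2^{B_0}$, where $B_0=O(k^7/\varepsilon)$.

In the additive case the eliminated unknowns had coefficients $\pm1$. Hence, in every remaining inequality, the coefficients of the fine-table unknowns have $\ell_1$ norm at most $2$. Apply Lemma 5 with these unknowns as $y$, and with $u$, $\theta$ and the elements of the sets $\Gamma$ as $\gamma$. Here $G=O(k^{11}\varepsilon^{-1/2})$ and $M=O(k^6/\varepsilon)$, so $B_0=O(k^{12}\varepsilon^{-1/2})$.

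Each eliminated unknown now has a nonempty feasible interval whose finite endpoints are at most $2^{B_0+O(k)}$ in size. Choose the point of that interval nearest to zero.

The new terms (8) are then bounded by $2^{B_0+O(k)}$. On any input, at most $N(x)$ of them differ from $z_i(x_i)$. By (9) and independence, $\operatorname{var}[\tilde S]\le4^{B_0+O(k)}$. This proves the bounds that do not involve $\eta$.

*Step 6: dependence on $\eta$.* If $\eta<\varepsilon$, there is nothing more to prove. Otherwise, since $\mathbb E|I|\le Ck$, at most $Ck/\eta$ of the unknowns $e$ occur with positive probability. Set the others to zero, and impose $f(x)S(x;u,e,\theta)\ge1$ directly for every good $x$. Lemma 5 with $M=0$ and $G=O(k/\eta)$ gives $B_0=O(k^2/\eta)$. The bounds on $\tilde S$ follow as in Step 5. ∎

### E. Proof of Proposition 3

Apply Proposition 1 if $q=2$, and Proposition 2 otherwise, with error $\varepsilon/2$. After increasing $B$ by one, we have a linear score with $|v_i|\le2^B$ and $\sum_iv_i^2s_i\le4^B$, where $s_i=\operatorname{var}[x_i]$.

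As in [2], we control the inner product error through the block maxima $Y_J=\max_{i\in J}|v_i|$. Give each nonzero block the scale $2^{\lceil\log(Y_J/\alpha)\rceil}$, and round its weights to the nearest multiples of that scale. The rounding errors satisfy $|\delta_i|\le Y_J/\alpha$. Shift the threshold by $\sum_i\delta_i\mathbb Ex_i$. The score then changes by a centered variable $\Delta$ with
$$\operatorname{var}[\Delta]\le\frac b{\alpha^2}\sum_JY_J^2\max_{i\in J}s_i .$$

If the variances within $J$ differ by a factor of at most two, the summand is at most $2\sum_{i\in J}v_i^2s_i$. Along the remaining blocks, $\max_{i\in J}s_i$ at least halves each time, because the features are sorted. These maxima therefore sum to at most $q^2$. It follows that
$$\operatorname{var}[\Delta]\le(2+q^2)\,b\,4^B/\alpha^2 .$$
With $p=\frac12\log b+B+O(k+\log q)$, Chebyshev's inequality gives $\mathbb P[|\Delta|\ge1]\le\varepsilon/2$. Whenever $f\tilde S\ge1$ and $|\Delta|<1$, the rounded classifier agrees with $f$. ∎

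### F. Proofs of Propositions 4 and 5

Let $T$ be a weighted sum of independent fair signs with standard deviation $s>0$. Since $\mathbb ET^4\le3s^4$, the Paley–Zygmund inequality and symmetry give
$$\mathbb P[T>s/2]=\mathbb P[T<-s/2]\ge3/32.\tag{13}$$

*Proof of Proposition 4.* Put $L=\lfloor\Lambda/14400\rfloor$, which we may assume is at least $16$, and $\rho=1/(6L)$. Let $j_0=2$ if $q=2$, and $j_0=1$ otherwise. Then $\rho\ge\eta$ and $\varepsilon\le\rho^{j_0}/2400$.

*The instance.* Take fair bits $h_1,h_2,y_1,\dots,y_m$. For each level $1\le l\le L$, take a bit $a_l$ with mean $\rho$ and a count $d_l\in\{0,1,2\}$.

- For $q=2$, the count $d_l$ is the sum of two binary features with mean $\rho$.
- For $q\ge3$, it is a single feature that equals each of $1$ and $2$ with probability $\rho$.

We call the features belonging to the levels *rare*. Choose $m$ odd and as large as possible, so that $m\ge n/2$. A leftover feature, if there is one, is identically zero. The target score is
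$$S=8^{L+1}\Big(h_1+h_2+\sum_la_l-1\Big)+\sum_l8^l(a_l-2d_l)+\frac1m\sum_i\Big(y_i-\frac12\Big).$$

Fix a linear approximator with error at most $\varepsilon$. A *pattern* is an assignment to all features except the $y_i$. Its *order* is its number of nonzero rare features. A pattern of order $j$ has probability at least $\rho^j(1-3L\rho)/4=\rho^j/8$.

Say that a pattern *fails* if the conditional error on it is at least $3/32$. A failing pattern of order $j$ contributes more than $\rho^j/100$ to the error. Hence no pattern of order at most $j_0$ fails, and fewer than $L/4$ patterns of order $j_0+1$ fail.

*The fair bits.* When only $h_1$ is nonzero, $f$ is the majority of the $y_i$. Majority is symmetric and has mean zero, so at most half of its Fourier weight lies on subsets of any fixed set of at most $m/2$ coordinates. Any function of those coordinates therefore has error at least $(1-2^{-1/2})/2>3/32$. So the approximator gives nonzero weights $v_i$ to more than $m/2$ of the $y_i$.

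Put $T=\sum_iv_i(y_i-\frac12)$, and let $s>0$ be its standard deviation. Write the approximating score as $T$, plus a linear function of the pattern, minus a threshold $\theta$. Consider a nonfailing pattern on which $f$ is constant. By (13), the score without $T$ has the sign of $f$ there, and its magnitude exceeds $s/2$.

*The chain.* Let $H_i$ and $A_l$ be the weights of $h_i$ and $a_l$, and put $\gamma_l=A_l-\theta$. Let $D_l$ be the negative of the weight of $d_l$. For $q=2$, let it be the smaller of the two negated weights, and realize $d_l=1$ through that feature. For $l<l'$, we use the following patterns.

| Nonzero entries | $f$ | Order | Consequence if it does not fail |
|---|---|---|---|
| $a_l$ | $+$ | 1 | $\gamma_l>s/2$ |
| $a_l,\ d_l=1$ | $-$ | 2 | $\gamma_l<D_l$ |
| $a_{l'},\ d_l=1$ | $+$ | 2 | $D_l<\gamma_{l'}$ |
| $a_{l'},\ d_l=2$ | $+$ | $j_0+1$ | $2D_l<\gamma_{l'}$ |
| $h_i,\ d_l=1$ | $-$ | 1 | $H_i-\theta<D_l$ |
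| $h_1,h_2,\ d_l=1$ | $+$ | 1 | $H_1+H_2-\theta>D_l$ |

For $q=2$, the second and third rows always hold, so $\gamma_l$ is increasing. We keep the levels $l<L$ for which the fourth row holds with $l'=l+1$. For $q\ge3$, we keep the levels that appear in no failing pattern of order two.

In either case, $R\ge L/2$ levels are kept. After renumbering them as $1,\dots,R$, we have
$$\gamma_1>s/2,\qquad\gamma_l<D_l\quad(l\le R),\qquad2D_l<\gamma_{l+1}\quad(l<R).\tag{14}$$

*One block.* If $b=n$, we may rescale so that all weights are integers. Then $s^2\ge m/8\ge n/16$. By (14),
$$2^{p-1}>D_R>2^{R-2}s\ge2^{R-4}\sqrt n .$$
Hence $p\ge\frac12\log n+L/4$.

*Any block size.* The last two rows of the table and (14) give
$$\theta>D_R-2D_1>\gamma_R-\gamma_2\ge(2^{R-2}-1)\gamma_2 .$$
The weights $A_1<A_2$ both exceed $\theta$. Each is a power of two times an integer smaller than $2^{p-1}$, so both of these powers exceed $2^{1-p}\theta$. The difference $A_2-A_1$ is a positive multiple of the smaller power. Therefore
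$$\gamma_2>A_2-A_1>2^{1-p}\theta .$$
It follows that $2^{p-1}>2^{R-2}-1$, and so $p\ge R-1\ge c\Lambda$. ∎

*Proof of Proposition 5.* We use the alphabet $\{-1,0,1\}$, which is a shift of $\{0,1,2\}$. Let $J$ be uniform on $\{1,\dots,n\}$. Let the $x_i$ be independent fair signs for $i\le J$, and zero for $i>J$. This is a time-inhomogeneous Markov chain. Take $f=\operatorname{sign}\sum_i3^ix_i=x_J$.

Suppose integer weights $v_i$ and a threshold $\theta$ achieve error at most $1/100$. For at least half of the indices $j$, the error given $J=j$ is at most $1/50$. Fix such a $j$ and put $s_j^2=\sum_{i<j}v_i^2$.

If $s_j=0$, both values of $x_j$ must be classified correctly, so $v_j\ge1$. If $s_j>0$, consider a value of $x_j$ for which $x_j\theta\ge0$. By (13), $v_j\le s_j/2$ would give conditional error at least $3/64>1/50$.

Thus $s_{j+1}^2\ge\max\{1,\frac54s_j^2\}$ at each such index. Consequently $\sum_iv_i^2\ge(5/4)^{n/2-1}$. ∎

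## References

[1] B. Darvish Rouhani et al., "Pushing the limits of narrow precision inferencing at cloud scale with Microsoft floating point," *NeurIPS*, 2020.

[2] I. Soloveychik, I. Lyubomirsky, X. Wang, and S. Bhoja, "Block format error bounds and optimal block size selection," arXiv:2210.05470, 2022.

[3] S. Muroga, I. Toda, and S. Takasu, "Theory of majority decision elements," *J. Franklin Institute*, vol. 271, 1961.

[4] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Mathematics*, vol. 7, 1994.

[5] R. A. Servedio, "Every linear threshold function has a low-weight approximator," *Computational Complexity*, vol. 16, 2007.

[6] I. Diakonikolas and R. A. Servedio, "Improved approximation of linear threshold functions," *Computational Complexity*, vol. 22, 2013.

[7] A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio, "Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces," *J. ACM*, vol. 61, 2014.

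[8] I. Diakonikolas and D. M. Kane, "Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications)," *STOC*, 2019.

[9] P. Gopalan, R. O'Donnell, Y. Wu, and D. Zuckerman, "Fooling functions of halfspaces under product distributions," *CCC*, 2010.

[10] T. V. Arak and A. Yu. Zaitsev, "Uniform limit theorems for sums of independent random variables," *Proc. Steklov Institute of Mathematics*, vol. 174, 1988.

[11] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[12] C.-G. Esseen, "On the concentration function of a sum of independent random variables," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 9, 1968.

[13] D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir, "Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality," *Mathematical Programming*, vol. 62, 1993.

[14] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

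[15] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.
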